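\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,paralist,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\tk}{\tilde{k}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\by}{\underline{y}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Log-Concavity and the Identification of Present Bias\\ from the Timing of a Single Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heidhues and Strack show that the time at which an agent completes a task reveals nothing about her present bias when payoffs come from an arbitrary stationary distribution. We show that their result cannot be extended to log-concave densities. Under log-concavity, any three consecutive stopping probabilities of a time-consistent agent obey an explicit inequality, whatever her discount factor. Every present-biased agent with long-run discount factor $\delta=1$, whether sophisticated or (partially) naive, violates this inequality at some distance from the deadline, provided that her payoffs are log-concave and sometimes positive and that she does not always act at once. We then give examples in which the present-bias parameter $\beta$ is determined exactly. Let the task be mandatory and let payoffs be uniform, with a non-positive mean and a positive upper endpoint. An analyst knows only that the agent is sophisticated, that $\delta=1$, and that the density is log-concave. Her identified set for $\beta$ shrinks to the true value as the horizon grows. The same holds for an agent known to be fully naive if positive payoffs are sufficiently rare. The test and the result for sophisticated agents both fail if log-concavity is weakened to unimodality together with a monotone hazard rate.
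\end{abstract}

\section{Introduction}

People often leave tasks until shortly before they are due, and present bias is a leading explanation \citep{laibson,or99,or01}. A time-consistent person also waits, however, if tomorrow may bring a better opportunity. \citet{hs}, henceforth HS, prove that completion times cannot separate these explanations. In their model the payoff from completing a single task is drawn independently each period from a fixed distribution, which the analyst does not know. Take any profile of stopping probabilities that rises towards the deadline, and any present-bias parameter $\beta$. Then some distribution makes a sophisticated agent produce that profile, and another does so for a fully naive agent.\footnote{See their Theorems 2 and 3. Throughout, the numbering is that of arXiv:1905.03959.} HS conclude that estimates of $\beta$ from such data rest on the choice of a parametric family.

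The distributions constructed by HS consist of atoms or steps placed at the agent's cutoffs. This paper asks whether they can be replaced by distributions of the kind economists usually entertain. We study log-concave densities, a standard non-parametric class \citep{bb}. The class contains the uniform, normal, logistic, and extreme value distributions, whose disagreement about $\beta$ HS use to motivate their theorems. It does not contain the log-normal. It leaves location and scale free, and we let the penalty for missing the deadline be unknown as well. We find that non-identification does not extend to this class, and that in simple examples it gives way to exact identification. The data are those of HS: one task, one deadline, and no variation in incentives.

Section \ref{sec:setup} recalls the model. Section \ref{sec:example} exhibits a six-period data set that no time-consistent agent with log-concave payoffs can produce, and Section \ref{sec:prelim} collects the properties of log-concave densities that we need.

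Section \ref{sec:detect} shows that the example is typical. Write $p_n$ for the probability of completing the task $n$ periods before the deadline, given that it is still open. A time-consistent agent with log-concave payoffs and any discount factor satisfies
\[
1-p_{n+2}\le (1-p_{n+1})\,e^{\,p_n-p_{n+1}}\qquad\text{for all }n
\]
(Theorem \ref{thm:tc}). Now take any present-biased agent with $\delta=1$ whose payoffs are log-concave and sometimes positive, and who does not always act at once. Whatever her degree of naivete, she violates this inequality for infinitely many $n$ (Theorem \ref{thm:detect}). If her payoffs are instead bounded above by a negative number, and she sometimes completes the task, a second inequality separates her from all time-consistent agents with $\delta=1$.

Section \ref{sec:identify} turns from detecting present bias to measuring it. Let the task be mandatory, let $\delta=1$, and let payoffs be uniform with a non-positive mean and a positive upper endpoint. This covers the distribution in Example 2 of HS, where three log-concave parametric families give estimates between $0.561$ and $0.819$ although $\beta=1$. Suppose the analyst knows that the agent is sophisticated and that $\delta=1$, and admits \emph{every} log-concave density. We prove that, for every true $\beta$, her identified set shrinks to $\{\beta\}$ as the horizon grows (Theorem \ref{thm:soph}). A different argument gives the same conclusion for a fully naive agent whose payoffs are rarely positive (Theorem \ref{thm:naive}).

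Section \ref{sec:weaker} shows how far non-identification does extend. Suppose the analyst assumes only that the density is unimodal and has a non-decreasing hazard rate. Then every strictly monotone profile of positive stopping probabilities is consistent with time consistency for some discount factor. Moreover, in the uniform example every value below a sophisticated agent's true $\beta$ fits the data at every finite horizon (Theorem \ref{thm:weaker}). Knowledge of $\delta$, which the test does not require, is needed for exact measurement (Proposition \ref{prop:delta}).

Other work on identifying present bias uses parametric assumptions or additional variation. \citet{mms} estimate a parametric model of tax filing. \citet{fw} and \citet{adi} use exclusion restrictions in dynamic discrete choice models with a known shock distribution. \citet{hos} study tasks with a series of deadlines and penalties, and \citet{st} examine what preference reversals reveal when tastes are random. To our knowledge, none of these papers obtains identification in the single-task problem from a shape restriction alone.

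\section{Setup}\label{sec:setup}

An agent has $T$ periods in which to complete a task. In each period she sees the immediate payoff $y$ of doing so, drawn independently from a distribution $F$ with density $f$ and a finite mean. The support of $F$ is an interval with endpoints $-\infty\le a<b\le\infty$. Missing the deadline is worth $\by\in[-\infty,0]$ to the last self. We call $\by$ the penalty, and the task is \emph{mandatory} if $\by=-\infty$.

Each self weights a payoff $s\ge1$ periods ahead by $\beta\delta^s$ and believes that later selves use $\hb$ in place of $\beta$. We assume throughout that
\[
0<\beta\le\hb\le1\qquad\text{and}\qquad 0<\delta\le1 .
\]
The agent is \emph{time-consistent} if $\beta=1$ and \emph{present-biased} otherwise. She is \emph{sophisticated} if $\hb=\beta$ and \emph{fully naive} if $\hb=1$.

It is convenient to count time backwards, so that $n=0$ is the last period. Let $H(c)=\EE[(y-c)^+]$ and
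\begin{equation}\label{eq:g}
g(c)=\delta\Big[\hb\int_c^\infty z\,dF(z)+cF(c)\Big]
=\delta\Big[c+\hb H(c)-(1-\hb)\,c\,(1-F(c))\Big],
\end{equation}
with $g(-\infty)=\delta\hb\,\EE[y]$. We use two results of HS, their Lemma 1 and Theorem 1. In a perception-perfect equilibrium, self $n$ completes the task when $y>v_n$, and earlier selves expect her to do so when $y>c_n$, where
\begin{equation}\label{eq:rec}
v_0=\by,\qquad c_n=(\hb/\beta)\,v_n,\qquad c_{n+1}=g(c_n).
\end{equation}
Moreover, $v_0\le v_1\le\cdots$. The \emph{stopping probabilities} $p_n=1-F(v_n)$ therefore decrease weakly to a limit $p^*$. They do not depend on $T$. In a $T$-period problem the analyst observes $p_0,\dots,p_{T-1}$, and she observes neither $F$ nor $\by$.

The function $g$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:gprime}
g'(c)=\delta\big[F(c)+(1-\hb)\,c\,f(c)\big].
\end{equation}
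We call $F$ \emph{log-concave} if $\log f$ is concave on $(a,b)$. The density is then positive and continuous on $(a,b)$.

\section{An Example}\label{sec:example}

\begin{example}\label{ex:one}
A sophisticated agent with $\beta=0.7$ and $\delta=1$ has six periods for a mandatory task. Her payoffs are uniform on $[-1,1]$. By \eqref{eq:rec}, her stopping probabilities are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$n$ & 5 & 4 & 3 & 2 & 1 & 0\\
$p_n$ & 0.3104 & 0.3323 & 0.3638 & 0.4125 & 0.5 & 1\\
\bottomrule
\end{tabular}
\end{center}
Here $1-p_5\approx0.6896$ exceeds $(1-p_4)e^{p_3-p_4}\approx0.6890$. By Theorem \ref{thm:tc} below, no discount factor, penalty, and log-concave density lead a time-consistent agent to stop with probabilities $p_5,p_4,p_3$ in three consecutive periods.
\end{example}

These three probabilities lie strictly between zero and one and rise towards the deadline, so the theorems of HS rationalize them with $\beta=1$. The rationalizing distribution therefore cannot be chosen log-concave. The profile gives the agent away because it keeps changing too far from the deadline.

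\section{Preliminary Analysis: Log-Concavity in Quantile Form}\label{sec:prelim}

Since the analyst sees probabilities, we describe $F$ through its quantiles. For $u\in(0,1)$, let $Q(u)$ be the payoff that is exceeded with probability $u$, and let
\[
S(u)=-Q'(u)=\frac{1}{f(Q(u))} .
\]
The following facts are standard; see \citet{bb} for part $i)$ and \citet{bobkov} for the equivalence in part $ii)$.

\begin{lemma}[Log-Concavity]\label{lem:lc}\leavevmode
\begin{compactenum}[i)]
\item If $F$ is log-concave, then the hazard rate $f/(1-F)$ is non-decreasing on $(-\infty,b)$, the ratio $f/F$ is non-increasing on $(a,\infty)$, and $H/(1-F)$ is non-increasing on $(-\infty,b)$.
\item A distribution with a positive continuous density on $(a,b)$ is log-concave if and only if $1/S$ is concave. In that case $S$ is convex, and for $0<u\le p<1$,
\begin{equation}\label{eq:Sbounds}
\frac{1-p}{1-u}\,S(p)\le S(u)\le\frac{p}{u}\,S(p).
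\end{equation}
\item If $F$ is log-concave, then for $0<p<1$,
\begin{equation}\label{eq:Hbounds}
\frac{1-p}{2}\,p^2S(p)\ \le\ H(Q(p))=\int_0^p uS(u)\,du\ \le\ p^2S(p).
\end{equation}
\end{compactenum}
\end{lemma}

Convexity of $S$ holds because the reciprocal of a positive concave function is convex. Inequality \eqref{eq:Sbounds} restates the first two claims of part $i)$, and \eqref{eq:Hbounds} follows from it by integration.

\section{Detecting Present Bias}\label{sec:detect}

We begin with what time consistency implies.

\begin{theorem}[Restrictions from Time Consistency]\label{thm:tc}
Suppose the agent is time-consistent and $F$ is log-concave.
\begin{compactenum}[i)]
\item For every $\delta\in(0,1]$, every penalty, and every $n\ge0$,
\begin{equation}\label{eq:testA}
1-p_{n+2}\le(1-p_{n+1})\,e^{\,p_n-p_{n+1}}.\tag{A}
\end{equation}
\item If $\delta=1$, then for every penalty and every $n\ge0$,
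\begin{equation}\label{eq:testB}
p_{n+1}\ge p_n\,e^{-p_n}.\tag{B}
\end{equation}
\end{compactenum}
\end{theorem}

For a time-consistent agent, a rise in tomorrow's continuation value matters today only in the event that she waits tomorrow. The gaps between successive cutoffs therefore shrink at least as fast as the observed waiting probabilities dictate. With an arbitrary $F$ this has no observable consequence, since ever more density can be packed into the shrinking gaps. Log-concavity limits such packing.\footnote{Inequality \eqref{eq:testB} is a form of the classical lower bound on a survival function with an increasing hazard rate \citep{bm}. For $p_n=1$ it is the one-dimensional inequality of \citet{grunbaum}.}

For a present-biased agent the gaps shrink more slowly. If she foresees her bias and the cutoff is positive, she regards tomorrow's self as too eager, so a higher cutoff tomorrow benefits her at the margin. This is the second term in \eqref{eq:gprime}, and it is the failure of the envelope theorem familiar from \citet{hl}. If she is naive, she overestimates the probability of waiting, with a similar effect. The next lemma makes this precise.

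\begin{lemma}[Behavior Far from the Deadline]\label{lem:far}
Let $\delta=1$ and $\beta<1$. Let $F$ be log-concave with $b>0$, and suppose that $p_n<1$ for some $n$.
\begin{compactenum}[i)]
\item If $\hb<1$ or $b<\infty$, then $c_n$ increases strictly to a finite limit $c^*$, we have $0<p^*<1$, and
\[
\frac{p_{n+1}-p^*}{p_n-p^*}\longrightarrow\lambda>1-p^*.
\]
Here $\lambda=g'(c^*)$ if $\hb<1$, and $\lambda=1$ if $\hb=1$.
\item If $\hb=1$ and $b=\infty$, then $p_n\to0$ and $np_n\to\infty$.
\end{compactenum}
\end{lemma}

Neither pattern is compatible with \eqref{eq:testA}. This gives the first part of the following theorem.

\begin{theorem}[Detection]\label{thm:detect}
Let $\delta=1$, $\beta<1$, and $\hb\in[\beta,1]$. Let $F$ be log-concave, and suppose that the sequence $(p_n)$ is neither identically zero nor identically one.
\begin{compactenum}[i)]
\item If $b>0$, then \eqref{eq:testA} fails for infinitely many $n$.
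\item If $b<0$, then \eqref{eq:testB} fails for some $n$.
\end{compactenum}
\end{theorem}

Thus, among agents with $\delta=1$, log-concave payoffs, $b\ne0$, and non-trivial behavior, the two inequalities hold for all $n$ \emph{if and only if} the agent is time-consistent. In case $i)$, the analyst rejects time consistency from a finite data set without knowing $\delta$. A violation is a strict inequality, and each $p_n$ is continuous in $\delta$, so the violation persists when the true $\delta$ is close enough to one.

\begin{remark}
The case $b=0$ is a genuine exception for these inequalities. A sophisticated agent with $\delta=1$, a mandatory task, and payoffs uniform on $[-1,0]$ has $p_{n+1}=p_n-\theta p_n^2$, where $\theta=1-\beta/2$. If $\beta\ge2/e$, then $1-\theta p\ge e^{-p}$ on $[0,1]$, which gives \eqref{eq:testB}. Since $\theta\ge1/2$, we also have $p_{n+1}-p_{n+2}\le(1-p_{n+1})(p_n-p_{n+1})$, which gives \eqref{eq:testA}.
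\end{remark}

For a sophisticated agent, the rate $\lambda$ also bounds the size of the bias.

\begin{corollary}\label{cor:factor}
Suppose the agent is sophisticated, $\delta=1$, $F$ is log-concave, and $0<p^*<1$. Then $\lambda=\lim_n(p_{n+1}-p^*)/(p_n-p^*)$ exists, and $B=1-(1-\lambda)/p^*$ satisfies
\[
B\le\beta\le\frac{2B}{1-p^*}.
\]
\end{corollary}

\section{Exact Identification with Uniform Payoffs}\label{sec:identify}

We now give examples in which the bounds on $\beta$ close completely. In this section the data come from an agent with $\delta=1$ who faces a mandatory task and whose payoffs are uniform on $[b-1,b]$, where $0<b\le1/2$. Thus $b$ is the probability of a positive payoff. Rescaling payoffs does not affect behavior, so $b=1/2$ corresponds to the uniform distribution on $[-1,1]$. The analyst knows neither that payoffs are uniform nor that the task is mandatory.

\subsection{Exact Identification: Sophisticated Case}

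\begin{theorem}[Identification]\label{thm:soph}
Let $(p_n)$ be the stopping probabilities of a sophisticated agent with $\beta\in(0,1]$ and $\delta=1$ who faces a mandatory task with payoffs uniform on $[b-1,b]$, where $0<b\le1/2$. Consider any sequence of sophisticated agents with $\delta=1$, present-bias parameters $\beta_j$, log-concave payoff distributions $F_j$, and arbitrary penalties. If their stopping probabilities satisfy $p_n^j\to p_n$ for every $n$, then $\beta_j\to\beta$.
\end{theorem}

Taking a constant sequence shows that no other value of $\beta$ fits the data at all horizons. More strongly, for every $\varepsilon>0$ there are a finite horizon and a positive tolerance such that every sophisticated agent with $\delta=1$ and log-concave payoffs who fits the data within that tolerance has a parameter within $\varepsilon$ of $\beta$. Otherwise there would be a sequence contradicting the theorem. In particular, the identified set shrinks to $\{\beta\}$ as $T$ grows, and small errors in the stopping probabilities do not overturn this.

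The proof for $\beta<1$ examines a rival explanation $\tb$ near its limiting cutoff. Matching the data to second order forces the rival's density to fall there if $\tb>\beta$ and to rise if $\tb<\beta$. If the density rises, matching the data to third order requires a curvature that log-concavity forbids. If it falls, log-concavity makes it keep falling, so the upper tail is longer than a uniform one. The rival then has both a larger option value and less present bias than the true agent, and she would wait too often.

\subsection{Exact Identification: Naive Case}

\begin{theorem}[Identification]\label{thm:naive}
Let $(p_n)$ be the stopping probabilities of a fully naive agent with $\beta\in(0,1)$ and $\delta=1$ who faces a mandatory task with payoffs uniform on $[b-1,b]$, where $0<b\le1/2$. Consider any sequence of fully naive agents with $\delta=1$, present-bias parameters $\beta_j$, log-concave payoff distributions $F_j$, and arbitrary penalties. Suppose that $p_n^j\to p_n$ for every $n$. Then $\liminf_j\beta_j\ge\beta$. If in addition
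\begin{equation}\label{eq:rare}
(1-\beta)\,b\le\beta/16,
\end{equation}
then $\beta_j\to\beta$.
\end{theorem}

For every $\beta$, condition \eqref{eq:rare} holds when $b$ is small enough. We do not claim that the constant is the best possible.

The argument differs from the sophisticated case because a naive agent's perceived cutoffs approach the top of the support, while her actual cutoffs approach an interior point. The data link the density at these two places. They force a rival's density to have zero slope at the top, and to be $\tb/\beta$ times as high there as at the interior point. Log-concavity then gives $\tb\ge\beta$. If the inequality were strict, the density would fall off to the left of the interior point. Under \eqref{eq:rare}, this would show in the stopping probabilities a few periods before the deadline.

\section{Non-Identification under Weaker Assumptions}\label{sec:weaker}

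Two frequently used consequences of log-concavity are unimodality and a non-decreasing hazard rate. A density that is non-decreasing on its support has both properties. The next theorem shows that they do not suffice for our results.

\begin{theorem}[Non-Identification]\label{thm:weaker}
Let $T\ge2$ and $1\ge p_0>p_1>\dots>p_{T-1}>0$.
\begin{compactenum}[i)]
\item These stopping probabilities are generated by a time-consistent agent with some $\delta\in(0,1)$, some penalty, and a density that is non-decreasing on its support.
\item Suppose they are generated by a sophisticated agent with parameters $\beta$ and $\delta=1$ and payoff $y$. For every $\tb\in(0,\beta)$ there are a strictly increasing, concave, piecewise linear function $\Gamma$ and a penalty such that they are also generated by a sophisticated agent with parameters $\tb$ and $\delta=1$ and payoff $\Gamma(y)$.
\end{compactenum}
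\end{theorem}

Part $i)$ shows that Theorem \ref{thm:detect} $i)$ has no counterpart under the weaker assumptions when $\delta$ is unknown and the profile is strictly monotone. Part $ii)$ says that more present bias can be offset by a concave transformation of payoffs. Such a transformation preserves a non-decreasing hazard rate, and it turns a uniform density into a non-decreasing one. In the setting of Theorem \ref{thm:soph}, the identified set under the weaker assumptions therefore contains all of $(0,\beta]$ at every finite horizon.

Theorem \ref{thm:soph} also needs the analyst to know $\delta$.

\begin{proposition}\label{prop:delta}
Let $(p_n)$ be as in Theorem \ref{thm:soph}, with $\beta<1$. For every $\tb<\beta$ sufficiently close to $\beta$, the entire sequence $(p_n)$ is generated by a sophisticated agent with parameters $\tb$ and $\td=(2-\beta)/(2-\tb)$ and a log-concave payoff distribution.
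\end{proposition}

\section{Discussion}

The theorems of HS show that some assumption about payoffs is needed before the timing of a single task can reveal present bias. Our results show that the assumption need not be parametric. For agents with $\delta=1$, log-concavity exposes present bias outside the boundary cases excluded in Theorem \ref{thm:detect}, and in the uniform examples it determines $\beta$. Unimodality and a monotone hazard rate, in contrast, leave much of the non-identification in place.

Our results have several limits. They concern the stopping probabilities of one agent or of a homogeneous group, and a mixture of time-consistent types need not satisfy our inequalities. Violations can be small, as in Example \ref{ex:one}, so detecting them may take large samples. The proofs of Theorems \ref{thm:soph} and \ref{thm:naive} use compactness and give no rate of convergence. Finally, exact identification is proved only for uniform payoffs, with $\delta=1$ and with the agent known to be sophisticated or known to be fully naive. For other log-concave distributions we obtain only Theorem \ref{thm:detect} and Corollary \ref{cor:factor}. Finding the sharp identified set for those distributions, or under partial naivete, remains open.

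\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{thm:tc}:} With $\beta=\hb=1$, equations \eqref{eq:rec} and \eqref{eq:gprime} give
\begin{equation}\label{eq:tcdiff}
v_{n+2}-v_{n+1}=\delta\int_{v_n}^{v_{n+1}}F(z)\,dz .
\end{equation}
This also holds when $v_n=-\infty$.

$i)$ If $p_{n+1}=0$, the right-hand side of \eqref{eq:testA} is at least one. If $p_{n+1}=1$, then \eqref{eq:tcdiff} gives $v_{n+2}=v_{n+1}$, and both sides of \eqref{eq:testA} vanish. Otherwise $v_{n+1}\in(a,b)$. Let $r=f(v_{n+1})/F(v_{n+1})$. Since $f/F$ is non-increasing,
\[
\log\frac{F(v_{n+2})}{F(v_{n+1})}\le r\,(v_{n+2}-v_{n+1})=\delta\int_{v_n}^{v_{n+1}}rF(z)\,dz\le\int_{v_n}^{v_{n+1}}f(z)\,dz=p_n-p_{n+1}.
\]

$ii)$ We may assume that $p_n>0$. Then $v_{n+1}=\EE[\max\{y,v_n\}]\in(a,b)$. Let $\eta$ be the hazard rate at $v_{n+1}$. With $\delta=1$, the left-hand side of \eqref{eq:tcdiff} equals $H(v_{n+1})=\int_{v_{n+1}}^b(1-F)$. Since the hazard rate is non-decreasing,
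\[
\log\frac{p_n}{p_{n+1}}-(p_n-p_{n+1})=\int_{v_n}^{v_{n+1}}\frac{fF}{1-F}\le\eta\int_{v_n}^{v_{n+1}}F=\eta\int_{v_{n+1}}^b(1-F)\le p_{n+1}.
\]
Hence $\log(p_n/p_{n+1})\le p_n$. \qed

\bigskip

\noindent{\bf Proof of Lemma \ref{lem:far}:} $i)$ Suppose first that $\hb<1$. For $c<b$,
\[
g(c)-c=(1-F(c))\Big[\hb\,\frac{H(c)}{1-F(c)}-(1-\hb)\,c\Big].
\]
By Lemma \ref{lem:lc}, the bracket is continuous and strictly decreasing. It is positive at $0$ and negative as $c\uparrow b$, so it has a unique zero $c^*\in(0,b)$. By \eqref{eq:g}, $g(c)\le g(0)$ for $c\le0$. By \eqref{eq:gprime}, $g$ is non-decreasing on $[0,\infty)$. Hence $c<g(c)\le c^*$ for all $c<c^*$, and $c_n\to c^*$.

The limit $v^*=(\beta/\hb)c^*$ of the actual cutoffs satisfies $v^*\le c^*<b$. It also satisfies $v^*>a$, because some $p_n$ is below one. So $g$ is continuously differentiable near $c^*$, with
\[
\lambda=g'(c^*)=F(c^*)+(1-\hb)c^*f(c^*)>F(v^*)=1-p^*>0 .
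\]
It follows that $g(c)<c^*$ for all $c<c^*$. Thus $c_n$ increases strictly and $(c^*-c_{n+1})/(c^*-c_n)\to\lambda$.

Suppose next that $\hb=1$ and $b<\infty$. Then $g(c)=\EE[\max\{y,c\}]\in(c,b)$ for $c<b$, so $c_n$ increases strictly to $c^*=b$. As $g'=F$, we have $(c^*-c_{n+1})/(c^*-c_n)\to1$. Again $v^*=\beta b$ lies in $(a,b)$, so $0<p^*<1$.

In both cases $(p_n-p^*)/(c^*-c_n)\to(\beta/\hb)f(v^*)>0$, which proves $i)$.

$ii)$ Here $g(c)-c=H(c)>0$ for all $c$, so $c_n\to\infty$ and $p_n\to0$. The numbers $\hat p_n=1-F(c_n)$ are the stopping probabilities of a time-consistent agent with $\delta=1$. By \eqref{eq:testB}, $1/\hat p_{n+1}\le e^{\hat p_n}/\hat p_n\le1/\hat p_n+2$, so $\liminf_n n\hat p_n\ge1/2$. Since $\log(1-F)$ is concave,
\[
p_n=1-F(\beta c_n)\ge(1-F(0))^{1-\beta}\,\hat p_n^{\,\beta}\qquad\text{for }n\ge1.
\]
As $\beta<1$, this gives $np_n\to\infty$. \qed

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:detect}:} $i)$ Suppose that \eqref{eq:testA} holds for all large $n$. Multiplying the inequalities for $n,n+1,\dots$ gives $1-p^*\le(1-p_{n+1})e^{p_n-p^*}$. Hence, for all large $n$,
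\[
p_{n+1}-p^*\le(1-p^*)\big(1-e^{-(p_n-p^*)}\big).
\]
The right-hand side is at most $(1-p^*)(p_n-p^*)$, which is impossible in case $i)$ of Lemma \ref{lem:far}. In case $ii)$ we obtain $p_{n+1}\le1-e^{-p_n}\le2p_n/(2+p_n)$. Then $1/p_{n+1}\ge1/p_n+1/2$, so $np_n$ is bounded. This is again a contradiction.

$ii)$ Suppose that \eqref{eq:testB} holds for all $n$. Since $p_0>0$, all $p_n$ are positive, so $c_n\le v_n<b<0$. By \eqref{eq:g}, $g(c)>c$ for $c<b$, and hence $c_n\to b$. Thus $v_n\to(\beta/\hb)b$. This limit is at most $b$ only if $\hb=\beta$. In that case \eqref{eq:g} gives $v_{n+1}-v_n\ge(1-\beta)|b|\,p_n$. Since the hazard rate is non-decreasing,
\[
\log\frac{p_n}{p_{n+1}}\ge\frac{f(v_n)}{1-F(v_n)}\,(1-\beta)\,|b|\,p_n .
\]
The integral of the hazard rate diverges at the finite point $b$, so the hazard rate tends to infinity there. The right-hand side therefore exceeds $p_n$ for large $n$, contradicting \eqref{eq:testB}. \qed

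\bigskip

\noindent{\bf Proof of Corollary \ref{cor:factor}:} The limit $v^*=Q(p^*)$ is a fixed point of $g$, so $(1-\beta)p^*v^*=\beta H(v^*)>0$. Hence $\beta<1$ and $b>v^*>0$, and Lemma \ref{lem:far} $i)$ applies. It gives
\[
B=\frac{\lambda-(1-p^*)}{p^*}=\frac{(1-\beta)v^*f(v^*)}{p^*}=\beta\,\frac{H(v^*)}{(p^*)^2S(p^*)}.
\]
By \eqref{eq:Hbounds}, the last fraction lies between $(1-p^*)/2$ and $1$. \qed

\bigskip

The next two proofs use a compactness property. Say that $F$ is \emph{normalized at} $u_0\in(0,1)$ if $Q(u_0)=0$ and $S(u_0)=1$. Every log-concave distribution can be normalized by an increasing affine transformation of payoffs.

\begin{lemma}\label{lem:compact}
Every sequence of log-concave distributions normalized at $u_0$ has a subsequence along which $Q_j\to Q$ locally uniformly on $(0,1)$ and in $L^1(0,1)$, where $Q$ belongs to a log-concave distribution normalized at $u_0$. Along this subsequence the means converge and $H_j\to H$ uniformly on $\RR$.
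\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:compact}:} By \eqref{eq:Sbounds}, the concave function $1/S_j(u)$ lies between $u/u_0$ and $(1-u)/(1-u_0)$. A subsequence therefore converges locally uniformly to a concave function $1/S$ with the same bounds. Put $Q(u)=\int_u^{u_0}S$. By Lemma \ref{lem:lc} $ii)$ this defines a log-concave distribution, and $Q_j\to Q$ locally uniformly. The bounds also give $|Q_j(u)|\le|\log u|+|\log(1-u)|$, so $Q_j\to Q$ in $L^1$. The remaining claims follow from $\EE[y]=\int_0^1Q$ and $H(c)=\int_0^1(Q-c)^+$. \qed

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:soph}:} Write $k=1-\beta$. For the uniform distribution, $Q(u)=b-u$ and $H(Q(u))=u^2/2$. So \eqref{eq:rec} gives $p_0=1$ and
\begin{equation}\label{eq:h}
p_{n+1}=h(p_n),\qquad h(u)=(1+kb)\,u-\tfrac12(1+k)\,u^2 .
\end{equation}
We have $p_1=kb+\beta/2\le1/2$, and $p_n$ decreases strictly to $p^*=2kb/(1+k)$. This follows from Lemma \ref{lem:far} if $\beta<1$ and is immediate if $\beta=1$.

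\medskip
\noindent\textsl{Passing to the limit:} It suffices to show that every limit point $\tb\in[0,1]$ of $(\beta_j)$ equals $\beta$. Pass to a subsequence with $\beta_j\to\tb$, and write $\tk=1-\tb$. Normalize each $F_j$ at $u_0$, where $u_0=p^*$ if $\beta<1$ and $u_0=1/2$ if $\beta=1$. Then pass to a further subsequence as in Lemma \ref{lem:compact}. From now on $Q$, $S$, and $H$ refer to the limit distribution.

For each $n\ge1$ and all large $j$, the recursion of agent $j$ reads, in normalized units,
\[
Q_j(p^j_{n+1})-Q_j(p^j_n)=\beta_jH_j(Q_j(p^j_n))-p^j_n\big[(1-\beta_j)Q_j(p^j_n)+\kappa_j\big].
\]
The constant $\kappa_j$ comes from the change of origin and does not depend on $n$. The equation for $n=1$ shows that $\kappa_j$ converges to some $\kappa\in\RR$. Letting $j\to\infty$, we find that
\[
W(u)=\int_{h(u)}^uS(s)\,ds-\tb\int_0^usS(s)\,ds+u\big[\tk Q(u)+\kappa\big]
\]
vanishes at $p_n$ for every $n\ge1$.

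\medskip
\noindent\textsl{The case $\beta<1$:} The function $W$ is continuously differentiable on $[p^*,p_1]$, with $W(p^*)=0$ and
\[
W'(u)=(1-u)S(u)-h'(u)S(h(u))+\tk Q(u)+\kappa .
\]
By Rolle's theorem, there are numbers $t_n>0$ with $t_n\to0$ and $W'(p^*+t_n)=0$.

Let $\alpha$ be the right derivative of the convex function $S$ at $p^*$. For $t\ge0$ write $S(p^*+t)=1+\alpha t+E(t)$. Then $E$ is convex and non-negative, $E(0)=0$, and $E(t)=o(t)$. With $\lambda=h'(p^*)=1-kb$, we have
\begin{gather*}
\bar t:=h(p^*+t)-p^*=\lambda t-\tfrac12(1+k)t^2,\qquad h'(p^*+t)=\lambda-(1+k)t,\\
Q(p^*+t)=-t-\tfrac12\alpha t^2+o(t^2).
\end{gather*}
Substituting these expressions yields
\begin{equation}\label{eq:expand}
W'(p^*+t)=(1-p^*-\lambda+\kappa)+(A\alpha+\tb-\beta)\,t+C\alpha\,t^2+R(t)+o(t^2),
\end{equation}
where
\begin{align*}
A&=1-p^*-\lambda^2=k^2b\Big(\frac{2}{1+k}-b\Big),\\
C&=\tfrac32(1+k)\lambda-1-\tfrac12\tk,\\
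R(t)&=(1-p^*-t)E(t)-\big(\lambda-(1+k)t\big)E(\bar t).
\end{align*}
Clearly $A>0$. Since $b\le1/2$ and $0<k<1$, we have $(1+k)\lambda\ge1+k(1-k)/2>1$, so $C>0$. Next, $R(t)=o(t)$. For small $t$ we have $0\le\bar t\le\lambda t$, so convexity gives $E(\bar t)\le\lambda E(t)$. Hence $R(t)\ge(A-t)E(t)\ge0$ for small $t$.

Now evaluate \eqref{eq:expand} at $t_n$ and let $n\to\infty$. The terms of order $1$, $t$, and $t^2$ give, in turn,
\[
\kappa=\lambda-(1-p^*)=\tfrac12\beta p^*,\qquad A\alpha=\beta-\tb,\qquad C\alpha\le0 .
\]
Thus $\alpha\le0$ and $\tb\ge\beta$. By convexity, $S(u)\ge1+\alpha(u-p^*)\ge1$ for $u\le p^*$. The equation $W(p^*)=0$ then gives
\[
\tfrac12\beta(p^*)^2=\kappa p^*=\tb\int_0^{p^*}uS(u)\,du\ge\tfrac12\tb(p^*)^2 .
\]
So $\tb\le\beta$, and therefore $\tb=\beta$.

\medskip
\noindent\textsl{The case $\beta=1$:} Now $p_{n+1}=p_n-p_n^2/2$ and $p_n\to0$. Suppose that $\tk>0$. Put $X(u)=-\tk Q(u)-\kappa$ and $L_n=p_nS(p_n)>0$. By \eqref{eq:Sbounds}, $L_n$ is non-increasing and $\int_{p_{n+1}}^{p_n}S\le L_np_n/(2-p_n)$. Combining this with $W(p_n)=0$ and \eqref{eq:Hbounds} gives
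\begin{equation}\label{eq:X}
-L_n\le X(p_n)\le L_n\Big[\frac1{2-p_n}-\frac{\tb(1-p_n)}2\Big]=L_n\Big[\frac{\tk}2+o(1)\Big].
\end{equation}
So $Q(p_n)$ is bounded, which means that $S$ is integrable near zero. As $uS(u)$ is monotone, this forces $L_n\to0$, and then $X(0+)=0$ by \eqref{eq:X}. Using \eqref{eq:Sbounds} once more,
\[
X(p_n)=\tk\int_0^{p_n}S\ge\tk(1-p_n)L_n .
\]
This contradicts \eqref{eq:X} for large $n$. Hence $\tb=1$. \qed

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:naive}:} For the true agent, let $x_n=b-c_n$. By \eqref{eq:rec}, for $n\ge1$,
\[
x_1=\tfrac12,\qquad x_{n+1}=x_n-\tfrac12x_n^2,\qquad p_n=p^*+\beta x_n,\qquad p^*=(1-\beta)b .
\]
Let $\tb\in[0,1]$ be a limit point of $(\beta_j)$. We show that $\tb\ge\beta$, with equality under \eqref{eq:rare}.

\medskip
\noindent\textsl{Passing to the limit:} Normalize each $F_j$ at $p^*$, and pass to a subsequence as in Lemma \ref{lem:compact} along which $\beta_j\to\tb$. From now on $f$, $Q$, $S$, and $H$ refer to the limit distribution, so that $f(0)=1$. Let $w^j_n$ be the perceived cutoffs of agent $j$ in normalized units. For each $n\ge1$ and all large $j$,
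\[
w^j_{n+1}=w^j_n+H_j(w^j_n),\qquad Q_j(p^j_{n+1})-Q_j(p^j_n)=\beta_jH_j(w^j_n).
\]
The sequence $(w^j_1)_j$ is bounded below, because $w_1^j$ is at least the mean payoff. It is bounded above, because $H_j(w^j_1)$ stays away from zero by the second equation, while $H_j\to H$ uniformly and $H(c)\to0$ as $c\to\infty$. Along a further subsequence, therefore, $w^j_n\to w_n$ for all $n\ge1$, where
\[
w_{n+1}=w_n+H(w_n),\qquad Q(p_{n+1})-Q(p_n)=\tb\,(w_{n+1}-w_n).
\]
Since $Q(p_n)$ increases strictly to $0$, we have $\tb>0$, and $w_n$ increases strictly to a finite limit $\tilde b$. As $H(w_n)>0=H(\tilde b)$, this limit is the top of the support. Summing the second equation gives $\tb(\tilde b-w_n)=\int_{p^*}^{p_n}S$.

Define $\rho=\beta/\tb$ and
\[
s(t)=S(p^*+\beta t),\qquad\Phi(x)=\int_0^xs(t)\,dt,\qquad\xi_n=\Phi(x_n),\qquad\varphi(z)=\rho f(\tilde b-\rho z).
\]
Then $\tilde b-w_n=\rho\xi_n$, and the recursion for $w_n$ becomes
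\begin{equation}\label{eq:xi}
\xi_{n+1}=\xi_n-\tfrac12\omega_n\xi_n^2,\qquad\text{where}\quad\omega_n=\frac2{\xi_n^2}\int_0^{\xi_n}(\xi_n-z)\varphi(z)\,dz .
\end{equation}
Thus $\omega_n$ is a weighted average of $\varphi$ over $(0,\xi_n)$.

\medskip
\noindent\textsl{The density is non-decreasing:} Let $\alpha$ be the right derivative of $s$ at $0$. Then
\[
\xi_n-\xi_{n+1}=\int_{x_{n+1}}^{x_n}s=\tfrac12x_n^2\big(1+\alpha x_n+o(x_n)\big),\qquad\xi_n^2=x_n^2\big(1+\alpha x_n+o(x_n)\big).
\]
Hence $\omega_n=1+o(\xi_n)$. The log-concave function $\varphi$ has a limit as $z\downarrow0$, and this limit must be $1$. By concavity, $z^{-1}\log\varphi(z)$ tends to some $\gamma\in(-\infty,\infty]$ as $z\downarrow0$, and so does $(\varphi(z)-1)/z$. It follows that $(\omega_n-1)/\xi_n\to\gamma/3$, so $\gamma=0$.

Consequently $\varphi$ is non-increasing and at most $1$, and $f$ is non-decreasing on its support with supremum $1/\rho$. Since $f(0)=1$, we conclude that $\rho\le1$, that is, $\tb\ge\beta$. This proves the first claim. It also shows that $S$ is non-decreasing, that $\alpha\ge0$, and that $\omega_n\le1$.

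The left derivative of $\log f$ at $0$ equals the right derivative of $S$ at $p^*$, which is $\alpha/\beta$. By log-concavity,
\begin{equation}\label{eq:tangent}
f(y)\le e^{\alpha y/\beta}\qquad\text{for all }y<\tilde b .
\end{equation}
If $\alpha=0$, this gives $1/\rho\le1$ and hence $\tb=\beta$. We now assume \eqref{eq:rare} and prove that $\alpha=0$ by bounding $1-\omega_5$ from both sides.

\medskip
\noindent\textsl{An upper bound on $1-\omega_5$:} Since $1-p^*\ge\beta$, inequality \eqref{eq:Sbounds} gives $1\le s(t)\le1/(1-t)$ on $[0,1/2]$. So $\alpha\le1$ and $x\le\Phi(x)\le x/(1-x)$. Direct computation gives $x_5=0.2249\ldots\in(7/32,1/4)$. Hence $\xi_5>7/32$, and $\xi_n\le\frac43x_n\le\frac13$ for $n\ge5$.

Since $1/s$ is concave, so is $s^{-1/2}$. Bounding $s^{-1/2}$ below by its chord on $[0,x]$ and integrating gives $\Phi(x)\le x\sqrt{s(x)}$. Therefore $\tau(x)=1/x-1/\Phi(x)$ has derivative $s/\Phi^2-1/x^2\ge0$.\footnote{This step is a version of the cross-ratio inequality for maps whose Schwarzian derivative has a constant sign, a standard tool in one-dimensional dynamics \citep{dmvs}.} Also $\tau(0+)=\alpha/2$. Put $\tau_n=\tau(x_n)$, so that $\xi_n-x_n=\tau_nx_n\xi_n$. By \eqref{eq:xi},
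\begin{equation}\label{eq:tau}
0\le\tau_n-\tau_{n+1}=\frac1{2/\omega_n-\xi_n}-\frac1{2-x_n}.
\end{equation}
As $\omega_n\le1$, we obtain for $n\ge5$
\[
\tau_n-\tau_{n+1}\le\frac{\tau_nx_n\xi_n}{(2-\xi_n)(2-x_n)}\le\frac{16}{35}\,\tau_nx_n^2\le\tau_5\,(x_n-x_{n+1}).
\]
Summing over $n\ge5$ gives $\tau_5-\alpha/2\le\tau_5/4$, so $\tau_5\le2\alpha/3$. The inequality in \eqref{eq:tau} then yields
\begin{equation}\label{eq:upper}
1-\omega_5\le\frac1{\omega_5}-1\le\frac{\xi_5-x_5}2=\frac{\tau_5x_5\xi_5}2\le\frac{\alpha\xi_5}{12}.
\end{equation}

\medskip
\noindent\textsl{A lower bound on $1-\omega_5$:} Since $S\le1$ on $(0,p^*)$, condition \eqref{eq:rare} gives $\tilde b=\int_0^{p^*}S\le p^*\le\beta/16$. Also $\beta\le\rho\le1$. Together with \eqref{eq:tangent} and $\varphi\le1$, these facts imply
\[
\varphi(z)\le\exp\big(-\alpha\,(z-\tfrac1{16})^+\big).
\]
For $z\le\xi_5$ the exponent lies in $[-1/3,0]$, and $1-e^{-t}\ge5t/6$ on $[0,1/3]$. Using $\xi_5>7/32$, we get
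\[
1-\omega_5\ge\frac{5\alpha}{3\xi_5^2}\int_{1/16}^{\xi_5}(\xi_5-z)\big(z-\tfrac1{16}\big)\,dz
=\frac{5\alpha\xi_5}{18}\Big(1-\frac1{16\xi_5}\Big)^3\ge\frac5{18}\Big(\frac57\Big)^3\alpha\xi_5\ge\frac{\alpha\xi_5}{10}.
\]
This is compatible with \eqref{eq:upper} only if $\alpha=0$. \qed

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:weaker}:} Let $N=T-1$, and let $\mu_n=p_n-p_{n+1}\in(0,1)$ for $n<N$.

$i)$ Put $\delta=\min_n\mu_n$ and $D_0=1$, and let $D_{n+1}=\delta D_n\big(1-\frac12(p_n+p_{n+1})\big)$ for $n\le N-2$. Take points $v_0<\dots<v_N$ with $v_{n+1}-v_n=D_n$, and let the density be $\mu_n/D_n$ on $(v_n,v_{n+1})$. Extend the first piece to the left until there is mass $1-p_0$ below $v_0$. Extend the last piece to the right until there is mass $p_N$ above $v_N$. The density is non-decreasing on its support, because $D_{n+1}\le\delta D_n\le D_n\mu_{n+1}/\mu_n$.

Translating the construction leaves $H(v_0)$ unchanged. Choose the translation so that $(1-\delta)v_0=\delta H(v_0)-1$, which is the equation $v_1=g(v_0)$ for a time-consistent agent. The density is at least $\mu_0$ on its support, so $H(v_0)\le1/\mu_0$ and $v_0\le0$ is an admissible penalty. Finally, $g(v_{n+1})-g(v_n)=\delta\int_{v_n}^{v_{n+1}}F=D_{n+1}$ for $n\le N-2$. By induction, $v_{n+1}=g(v_n)$ for all $n<N$.

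$ii)$ Let $v_0,\dots,v_{N+1}$ be the cutoffs that \eqref{eq:rec} assigns to the given agent. Write $D_n=v_{n+1}-v_n$, $k=1-\beta$, and $\tk=1-\tb>0$. Call $v_{n+1}=g(v_n)$ equation $n$. For finite $v_n$ it reads
\begin{equation}\label{eq:level}
k\,p_nv_n=\beta H(v_n)-D_n .
\end{equation}
Given equation $n+1$, equation $n$ is equivalent to the difference of the two, which is
\begin{equation}\label{eq:diff}
G_n(\beta)=D_{n+1}-k\mu_nv_{n+1},\quad\text{where}\quad G_n(\beta)=(1-p_n)D_n+\beta\int_{v_n}^{v_{n+1}}(v_{n+1}-z)\,dF(z).
\end{equation}
Here $(1-p_0)D_0$ is read as $0$ if $v_0=-\infty$. For $n<N$ we have $G_n(\beta)\ge G_n(\tb)>0$.

We construct a continuous function $\Gamma$ with slope $\psi_n$ between $v_n$ and $v_{n+1}$, so that the cutoffs $\Gamma(v_n)$ solve the equations of the new agent, who has parameter $\tb$ and payoff $\Gamma(y)$. On $[v_N,\infty)$ let $\Gamma$ have slope $\psi_N=1$, and fix its level by $\tk p_N\Gamma(v_N)=\tb H(v_N)-D_N$. Then equation $N$ holds for the new agent.

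Suppose that $\Gamma$ is defined, strictly increasing, and concave on $[v_{n+1},\infty)$, and that equation $n+1$ holds for the new agent. By concavity, $\EE[(\Gamma(y)-\Gamma(v_{n+1}))^+]\le\psi_{n+1}H(v_{n+1})$. Comparing \eqref{eq:level} for the two agents gives
\begin{equation}\label{eq:compare}
\tk\,\Gamma(v_{n+1})\le\psi_{n+1}\,k\,v_{n+1}.
\end{equation}
Define $\psi_n$ by
\[
\psi_nG_n(\tb)=\psi_{n+1}D_{n+1}-\tk\mu_n\Gamma(v_{n+1}).
\]
This is \eqref{eq:diff} for the new agent, so her equation $n$ holds. By \eqref{eq:compare} and \eqref{eq:diff}, the right-hand side is at least $\psi_{n+1}G_n(\beta)$. Hence $\psi_n\ge\psi_{n+1}$, and $\Gamma$ remains concave. Continue in this way to $n=0$, and keep the slope $\psi_0$ below $v_0$.

If $v_0=-\infty$, let the new task be mandatory. Otherwise the argument for \eqref{eq:compare} gives $\tk\Gamma(v_0)\le\psi_0kv_0\le0$, so $\Gamma(v_0)$ is an admissible penalty. The new agent stops when $\Gamma(y)>\Gamma(v_n)$, which has probability $p_n$. \qed

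\bigskip

\noindent{\bf Proof of Proposition \ref{prop:delta}:} Use $k$, $h$, $p^*$, and $\lambda$ from the proof of Theorem \ref{thm:soph}, and let $\tk=1-\tb$. Then $\td(1+\tk)=1+k$. Define $\tilde b$ by $\td(1+\tk\tilde b)=1+kb$, and put $V=\tilde b-p^*$. For $d\in[0,p^*]$, consider the density that equals $1$ on $[\tilde b-1,V+d]$ and equals $\exp(-(y-V-d)/(p^*-d))$ for $y>V+d$, with no tail if $d=p^*$. It is log-concave. As $d$ varies, $H(V)=d^2/2+p^*(p^*-d)$ takes every value in $[(p^*)^2/2,(p^*)^2]$.

Let $\tilde g$ be the function \eqref{eq:g} of the new agent. By \eqref{eq:gprime}, for $u\in(p^*,1)$,
\[
\tilde g'(\tilde b-u)=\td\big[1-u+\tk(\tilde b-u)\big]=h'(u).
\]
Letting $u\downarrow p^*$ gives $\td\tk V=\lambda-\td(1-p^*)\ge\beta p^*/2$. The condition $\tilde g(V)=V$ is equivalent to
\[
H(V)=\frac{V\,(1-\td+\td\tk p^*)}{\td\tb}.
\]
The right-hand side is at least $(p^*)^2/2$ and tends to $(p^*)^2/2$ as $\tb\uparrow\beta$. For $\tb$ close to $\beta$, some $d$ therefore satisfies the condition. With this $d$, we have $\tilde g(\tilde b-u)=\tilde b-h(u)$ on $[p^*,1]$. Moreover $\tilde g(-\infty)=\tilde g(\tilde b-1)$. For a mandatory task, the new agent's stopping probabilities thus start at $p_0=1$ and follow \eqref{eq:h}. \qed

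\end{document}
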